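# Two-point designs are optimal up to a cube for quadratic sensitivity indices: application to Sobolev kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before normalization, Sobol' indices, Shapley effects and HSIC indices are non-negative quadratic forms in the embedded output of a simulator, and they vanish on constants. We study the number of runs needed to estimate such a form in the worst case. Suppose that some sequential procedure reaches root mean square error $\varepsilon$ with $n$ runs on all binary simulators. We prove that a pick-freeze type average over $n^3$ independent pairs of runs then reaches error $72\varepsilon$ on all simulators with outputs in the unit ball of a Hilbert space. If the procedure is not sequential, $n^2$ pairs suffice. Both exponents are optimal, and the constant depends neither on the index nor on the dimension $d$.

We apply this to the HSIC-ANOVA framework with an unanchored Sobolev kernel, weighted so that the leading interaction of order $j$ has weight $\rho^j$, with $1/12\le\rho\le1$. For small $\varepsilon$ and $\ell=\log(1/\varepsilon)$, the logarithm of the optimal number of runs is of order $\ell+\min\{\ell/\sqrt{1-\rho},\,d^{1/4}\ell^{3/4}\}$. The cost is thus dimension-free for fixed $\rho<1$, and it is $\exp(\Theta(d^{1/4}))$ for undamped interactions. With a plain Monte Carlo sample, no polynomial in $d$ and $1/\varepsilon$ suffices, even for the usual unweighted kernels.

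**Résumé.** Pour tout indice de sensibilité quadratique et des sorties bornées, nous montrons qu'un estimateur de type *pick-freeze* fondé sur $n^3$ paires égale, dans le pire cas et à une constante universelle près, toute procédure séquentielle à $n$ appels. L'exposant 3 est optimal. Nous en déduisons, à haute précision, l'ordre du logarithme du coût des indices HSIC-ANOVA construits sur des noyaux de Sobolev pondérés.

**2020 Mathematics Subject Classification.** 62K05, 62C20, 65C05, 46E22.

**Keywords and phrases:** Sensitivity analysis, pick-freeze estimators, sequential designs, Hilbert-Schmidt independence criterion, Sobolev kernels, minimax risk.

## 1. Introduction

### 1.1. Quadratic sensitivity indices

Global sensitivity analysis (GSA) seeks the uncertain inputs $X_1,\dots,X_d$ that drive the output $Y=g(X)$ of a simulator. Its main tools share one algebraic form. Let $f(x)$ be the image of $g(x)$ under the feature map of an output kernel. The numerators and denominators of Sobol' indices [23], of Shapley effects, and of the kernel indices of [7] can all be written $\langle Tf,f\rangle$, for some non-negative operator $T$. Since each run of $g$ may be expensive, the choice between these indices is largely a question of cost.

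### 1.2. Simulation cost

Two sampling schemes dominate practice. The first uses a single Monte Carlo sample. The second, called pick-freeze, averages products of outputs over coupled pairs of runs [19, 23].

Owen [16] counts the runs required by exact pick-freeze formulas for general combinations of Sobol' indices. The efficiency results of [9, 11] compare estimators once the design has been chosen. For the Hilbert-Schmidt independence criterion (HSIC), the rate $n^{-1/2}$ is minimax for independent samples and a fixed kernel [6, 10]. None of these results limits a procedure that chooses each run in view of the previous ones, for instance by enriching a metamodel.

The closest earlier work belongs to query complexity. Aaronson and Ambainis [1] showed that weakly correlated Gaussian fields are hard to detect with sequential queries, with a loss that is logarithmic in the number of available points. They also showed that reusing queries can save a square root when a quadratic form is estimated. Later proofs reduce such lower bounds to derivatives along Gaussian paths [3, 17], and we borrow this idea. These works treat particular forms, or the worst case over all forms. Here we need a comparison that holds for each form separately and on a continuous domain.

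### 1.3. HSIC-ANOVA indices based on Sobolev kernels

The HSIC-ANOVA decomposition [7] splits $\mathrm{HSIC}(X,Y)$ into percentages, and one of its attractions is a low simulation cost. Sarazin, Marrel, Da Veiga and Chabridon [20] studied the feature maps of the unanchored Sobolev kernels on which it relies. They end by asking what higher-order indices add, since first-order and total-order indices nearly coincide in the known test cases.

Their Mercer expansion suggests a cause: for the kernel of order one, an interaction between $j$ inputs has weight at most $\pi^{-2j}$. Rescaling the kernel removes this damping, but its effect on the cost is unknown. Three questions follow.

**(Q1)** For a given quadratic index, how much can an arbitrary design gain over pick-freeze type sampling?

**(Q2)** What does the HSIC-ANOVA decomposition cost, under the best possible design, when interactions receive more weight?

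**(Q3)** Is a single Monte Carlo sample enough in high dimension?

We answer them in the worst case over simulators with bounded embedded output. The gain in (Q1) is at most a cube root, and this is attained. The cost in (Q2) is determined up to constant factors in its logarithm, at all sufficiently fine accuracies. The answer to (Q3) is negative.

### 1.4. Organization of the document

- Section 2 defines the indices, the designs and their errors.
- Section 3 answers (Q1), through Theorems 3.1 and 3.2.
- Section 4 answers (Q2) and (Q3), through Theorem 4.2 and Proposition 4.4.

Section 5 concludes. Short proofs follow their statements, and the longer ones are in Appendix A.

## 2. Basic reminders on indices and designs

Section 2.1 fixes the class of indices. Sections 2.2 and 2.3 describe the procedures to be compared.

### 2.1. Quadratic indices

Let $\mu$ be the uniform distribution on $\mathcal X=[0,1]^d$, and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the constants. Let $\mathcal F$ be the set of Borel maps $f:\mathcal X\to\ell^2$ with $\|f(x)\|\le1$ everywhere. If an output kernel with separable feature space satisfies $K_Y(y,y)\le1$, every simulator defines some $f\in\mathcal F$ with
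$$\langle f(x),f(x')\rangle=K_Y(g(x),g(x')).$$
A *binary simulator* is a Borel map $s:\mathcal X\to\{-1,1\}$, viewed as an element of $\mathcal F$.

**Definition 2.1.** A *quadratic index* is a functional $q_T(f)=\langle Tf,f\rangle_{L^2}$, where $T$ is a bounded, self-adjoint, non-negative operator on $L^2(\mu)$ with $T1=0$. The operator acts on each coordinate of $f$.

**Example 2.2.** The choices $T=\mathbb E[\,\cdot\mid X_u]-\Pi$ and $T=I-\mathbb E[\,\cdot\mid X_{-u}]$ give the unnormalized closed and total Sobol' indices, and their kernel analogues. Shapley effects are averages of differences of such operators. The HSIC is obtained when $T$ is the integral operator of the doubly centered input kernel.

### 2.2. Designs and their errors

A *sequential procedure* with $n$ runs draws a random seed $\omega$, chooses points $x_j=x_j(\omega,y_1,\dots,y_{j-1})$, observes $y_j=s(x_j)$ and returns $\hat q(\omega,y_1,\dots,y_n)$. All these maps are measurable and otherwise arbitrary. The procedure is *fixed* if the points depend only on $\omega$. It is *Monte Carlo* if, in addition, they are independent with law $\mu$.

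The error of a procedure is the supremum of $(\mathbb E|\hat q-q_T(s)|^2)^{1/2}$ over binary simulators. The infima of this error over the three classes are denoted by
$$R_n^{\rm seq}(T)\le R_n^{\rm fix}(T)\le R_n^{\rm MC}(T).$$

**Remark 2.3.** Lower bounds for binary simulators apply to any output kernel. If two output values have features at distance $\Delta$, a simulator taking only these values has index $\Delta^2q_T(s)/4$.

### 2.3. Two-point estimators

Let $\beta$ be a finite signed Borel measure on $\mathcal X^2$, with total variation $\|\beta\|$. Set
$$q_\beta(f)=\int\langle f(x),f(x')\rangle\,d\beta(x,x'),\qquad \operatorname{bias}(\beta)=\sup_{f\in\mathcal F}|q_T(f)-q_\beta(f)|.$$
The associated *two-point estimator* draws $N$ independent pairs $(X_j,X_j')$ from $|\beta|/\|\beta\|$ and returns
$$\frac{\|\beta\|}{N}\sum_{j=1}^N\frac{d\beta}{d|\beta|}(X_j,X_j')\,\langle f(X_j),f(X_j')\rangle .$$
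Pick-freeze sampling is the case where the two points share some coordinates and the others are independent.

Let $R_N^{\rm pair}(T)$ be the infimum over $\beta$ of the worst root mean square error over the whole class $\mathcal F$. Clearly $R_{2N}^{\rm fix}\le R_N^{\rm pair}$. This error is governed by the convex program
$$W_T(\delta)=\inf_\beta\big\{\operatorname{bias}(\beta)+\delta\|\beta\|\big\}.$$

**Proposition 2.4.** *One has $\tfrac12W_T(N^{-1/2})\le R_N^{\rm pair}(T)\le W_T(N^{-1/2})$.*

*Proof.* The estimator has mean $q_\beta(f)$ and variance at most $\|\beta\|^2/N$, which gives the upper bound. Conversely, its worst error is at least $\operatorname{bias}(\beta)$. At $s\equiv1$, its mean square error is
$$\beta(\mathcal X^2)^2+\frac{\|\beta\|^2-\beta(\mathcal X^2)^2}{N}\ \ge\ \frac{\|\beta\|^2}{N}.\qquad\square\tag{2.1}$$

## 3. Comparison of two-point estimators with arbitrary designs

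Section 3.1 states the comparison and its optimality. Section 3.2 reduces the comparison to a Gaussian interpolation lemma.

### 3.1. Main results

**Theorem 3.1.** *For every quadratic index, every dimension and every $n\ge1$,*
$$W_T(n^{-3/2})\le72\,R_n^{\rm seq}(T),\qquad W_T(n^{-1})\le72\,R_n^{\rm fix}(T).\tag{3.1}$$
*In particular,*
$$R^{\rm pair}_{n^3}(T)\le72\,R_n^{\rm seq}(T),\qquad R^{\rm pair}_{n^2}(T)\le72\,R_n^{\rm fix}(T).$$

The right-hand sides concern binary simulators only, while the left-hand sides concern all of $\mathcal F$. Thus, if any method estimates a family of indices to every accuracy at a dimension-free cost, or at a polynomial cost, so does a two-point estimator. Conversely, a lower bound on $W_T$ applies to every method.

**Theorem 3.2.** *There are quadratic indices $T_m$, for odd $m$, given by bounded kernels on $[0,1]$, with the following properties.*

*(a) $R_N^{\rm pair}(T_m)\ge1/3$ for all $N\le m$, even if only binary simulators are considered.*

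*(b) For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $m$, one has $R_n^{\rm seq}(T_m)\le\varepsilon$ for some $n\le C_\varepsilon m^{1/3}$, and $R_n^{\rm fix}(T_m)\le\varepsilon$ for some $n\le C_\varepsilon m^{1/2}$.*

Hence neither exponent in Theorem 3.1 can be lowered, whatever constant replaces 72. The proof is in Appendix A.3. The quadratic gap is the phenomenon already seen in [1]. The cubic gap comes from using a first batch of outputs to tilt the law of a second batch of inputs.

### 3.2. Reduction to a Gaussian interpolation lemma

Divide $\mathcal X$ into $M$ equal dyadic cells. Let $t$ be the matrix $t_{cc'}=\langle T1_c,1_{c'}\rangle$, and let $t^\circ$ be its off-diagonal part. Let $\mathcal P$ be the set of positive semi-definite $M\times M$ matrices with diagonal entries at most 1. Functions of matrices are taken entrywise, $\circ$ is the entrywise product, and $\langle t,a\rangle=\sum t_{cc'}a_{cc'}$.

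**Lemma 3.3.** *Let $T$ be bounded and non-negative, and consider a procedure with $n$ runs and error $R$. Let $a_+,a_-\in\mathcal P$ and $a=a_+-a_-$. Assume one of the following:*

*(i) the procedure is sequential and $\max|a_{cc'}|\le n^{-3/2}$;*

*(ii) it is fixed and $\max|a_{cc'}|\le n^{-1}$;*

*(iii) it is Monte Carlo and $M^{-2}\sum a_{cc'}^2\le n^{-2}$.*

*Then*
$$\langle t^\circ,\sinh a_+-\sinh a_-\rangle\le6e\,\big(R+\|T\|\sqrt{6/M}\big).$$

The proof is in Appendix A.1. The sine transform used there, and the absorption of the remainder below, are adapted from proofs of Grothendieck's inequality [2, 13].

*Proof of Theorem 3.1.* Take a procedure with error $R$. Let $\delta=n^{-3/2}$ in the sequential case and $\delta=n^{-1}$ in the fixed case. The set $\mathcal A=\mathcal P-\mathcal P$ is convex, compact and symmetric. Define
$$\Gamma_M=\max\{\langle t^\circ,a\rangle:\ a\in\mathcal A,\ \max|a_{cc'}|\le\delta\},$$
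and let $a=a_+-a_-$ be a maximizer. By the Schur product theorem,
$$\sinh a_+-\sinh a_-=a\circ\int_0^1\cosh(a_-+\tau a)\,d\tau=a+(\cosh1-1)\,a\circ p$$
for some $p\in\mathcal P$. The matrix $-a\circ p$ satisfies the constraints defining $\Gamma_M$, so $\langle t^\circ,a\circ p\rangle\ge-\Gamma_M$. Lemma 3.3 then gives
$$\Gamma_M\le\frac{6e}{2-\cosh1}\big(R+\|T\|\sqrt{6/M}\big)\le36\big(R+\|T\|\sqrt{6/M}\big).\tag{3.2}$$

The support function of an intersection of two convex bodies with a common interior point is the exact infimal convolution of their support functions [18, Corollary 16.4.1]. Hence some symmetric matrix $b^\circ$ satisfies
$$\max_{a\in\mathcal A}\langle t^\circ-b^\circ,a\rangle+\delta\sum|b^\circ_{cc'}|=\Gamma_M .$$
Let $b=b^\circ+\operatorname{diag}t$. The diagonal of $t$ is non-negative. Since $T1=0$, we have $\delta\operatorname{tr}t=\langle t^\circ,-\delta\mathbf 1\mathbf 1^{\!\top}\rangle\le\Gamma_M$. Therefore
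$$B_M+\delta\sum|b_{cc'}|\le2\Gamma_M,\qquad\text{where } B_M=\max_{a\in\mathcal A}\langle t-b,a\rangle.\tag{3.3}$$
This is (3.1) on a finite grid. The passage to the limit $M\to\infty$ is carried out in Appendix A.2. The last assertion of the theorem follows from Proposition 2.4. $\square$

**Remark 3.4.** The condition $T1=0$ was used only to bound $\operatorname{tr}t$. If $T$ has a bounded kernel, then $\operatorname{tr}t=O(1/M)$, and (3.1) holds without this condition.

## 4. Application to Sobolev kernels

Section 4.1 introduces weighted ANOVA kernels, and Section 4.2 determines their optimal cost. Section 4.3 compares two sampling schemes for the unweighted kernels. Section 4.4 treats the normalized indices.

### 4.1. Weighted ANOVA kernels

Let $k$ be a continuous positive definite kernel on $[0,1]$ with $\int_0^1k(x,x')\,dx'=0$ for all $x$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. We assume
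$$\lambda_1>\lambda_2 .\tag{H}$$
Give each input the kernel $K=1+\gamma k$, where $\gamma>0$ is a weight as in [22], and set $\rho=\gamma\lambda_1$. Then $\mathrm{HSIC}(X,Y)=q_T(f)$, where $T$ has kernel $K^{\otimes d}-1$. If $\phi$ is the first normalized eigenfunction of $k$, the pattern $\prod_{i\in u}\phi(x_i)$ has weight $\rho^{|u|}$. At $\rho=1$, these patterns have the same weight at all orders.

With $B_j$ the Bernoulli polynomials, the unanchored Sobolev kernels are
$$k^r_{\rm Sob}(x,x')=\sum_{j=1}^r\frac{B_j(x)B_j(x')}{(j!)^2}+\frac{(-1)^{r+1}}{(2r)!}B_{2r}(|x-x'|).$$
They integrate to zero in each variable, and each term is a positive definite kernel [20, Remark 3.4 and Section 7.1].

**Proposition 4.1.** *For every $r\ge1$, the kernel $k^r_{\rm Sob}$ satisfies (H), $\lambda_1\ge1/12$ and $|k^r_{\rm Sob}|\le1/3$.*

*Proof.* Write $k^r_{\rm Sob}=B_1\otimes B_1+k'$, where $k'$ is positive definite. Then $\lambda_1\ge\|B_1\|_{L^2}^2=1/12$.

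For $r=1$, one has $\lambda_j=(j\pi)^{-2}$ [8, 20] and $k'(x,x)=1/12$. For $r\ge2$, the bound $\|B_j\|_\infty\le4\,j!\,(2\pi)^{-j}$ [20, Eq. (8.3)] gives
$$k'(x,x)\le16\sum_{j\ge2}(2\pi)^{-2j}+4(2\pi)^{-4}<0.014 .$$
Hence $\lambda_2\le\operatorname{tr}k'<1/12$. In both cases $k^r_{\rm Sob}(x,x)\le1/3$, which bounds the kernel everywhere. $\square$

### 4.2. Cost under the best design

Let $n^{\rm seq}(\varepsilon)$ be the least $n$ with $R_n^{\rm seq}(T)\le\varepsilon$. Let $n^{\rm pair}(\varepsilon)$ be the least $2N$ with $R_N^{\rm pair}(T)\le\varepsilon$.

**Theorem 4.2.** *Assume (H). There are $c,C,\varepsilon_0>0$, depending only on $k$, such that for all $d\ge1$, $\rho\in[1/12,1]$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\Lambda\le\log n^{\rm seq}(\varepsilon)\le\log n^{\rm pair}(\varepsilon)\le C\,\Lambda,\tag{4.1}$$
*where*
$$\Lambda=\ell+\min\Big\{\frac{\ell}{\sqrt{1-\rho}},\ d^{1/4}\ell^{3/4}\Big\},\qquad\ell=\log\frac1\varepsilon .$$

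The proof is in Appendices A.4 and A.5. The upper bound is attained by an explicit design. The lower bound uses Theorem 3.1 to replace an arbitrary procedure with a measure, to which complex analysis can be applied.

Three regimes are worth noting.

- For fixed $\rho<1$, the cost is polynomial in $1/\varepsilon$, uniformly in $d$.
- The choice $\rho=1-1/m$ keeps interactions visible up to order about $m$. For fixed $\varepsilon\le\varepsilon_0$ and $d\ge m^2$, it costs $\exp(\Theta(\sqrt m))$ runs.
- For $\rho=1$ and fixed $\varepsilon\le\varepsilon_0$, the cost is $\exp(\Theta(d^{1/4}))$. For $k^1_{\rm Sob}$, this is the weight $\gamma=\pi^2$.

**Remark 4.3.** The exponent $1/4$ combines two square roots. A bounded output puts little weight on the patterns $\prod_{i\in u}\phi(x_i)$ with $|u|\gg\sqrt d$ (Lemma A.1). Isolating the patterns of order up to $m$ then costs $\exp(\Theta(\sqrt m))$. A similar cost appears, for another problem, in tolerant junta testing [14].

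### 4.3. Monte Carlo samples and coupled samples

The next bound is in the spirit of known sample size lower bounds for quadratic functionals in high dimension [12].

**Proposition 4.4.** *Let $k=k^r_{\rm Sob}$, $\gamma\ge1$ and $1\le m\le d$. If $n^2\le\binom dm$, then $R_n^{\rm MC}(T)\ge16^{-m}/17$. The same holds for the kernel $K^{\otimes d}$ in place of $K^{\otimes d}-1$.*

*Proof.* Let $\sigma=\operatorname{sign}(\cdot-1/2)$, let $\sigma_u(x)=\prod_{i\in u}\sigma(x_i)$, and set
$$a=\binom dm^{-1}\sum_{|u|=m}\sigma_u\otimes\sigma_u .$$
On a dyadic grid, $a$ belongs to $\mathcal P$ and has mean square $\binom dm^{-1}$. Apply Lemma 3.3(iii) with $a_+=a$ and $a_-=0$. The matrices $t$ and $\sinh a-a$ are positive semi-definite, and $\operatorname{tr}t\to0$ as $M\to\infty$. Hence
$$6e\,R\ \ge\ \langle t,a\rangle=\big(\gamma\langle k,\sigma\otimes\sigma\rangle\big)^m\ \ge\ \langle B_1,\sigma\rangle^{2m}=16^{-m}.\qquad\square$$

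Since $m$ is arbitrary, no Monte Carlo sample of size polynomial in $d$ and $1/\varepsilon$ suffices. For $\gamma=1$, the coupling familiar from the study of noise stability [15] removes the difficulty.

**Proposition 4.5.** *Let $k=k^r_{\rm Sob}$, $\gamma=1$, $f\in\mathcal F$ and $0<\alpha<1$. Consider the $2d+1$ quantities $\mathrm{HSIC}(X,Y)$, $\mathrm{HSIC}(X_i,Y)$ and $\mathrm{HSIC}(X,Y)-\mathrm{HSIC}(X_{-i},Y)$. With probability at least $1-\alpha$, all of them can be estimated within $\varepsilon$ from $3\lceil8\varepsilon^{-2}\log((4d+2)/\alpha)\rceil$ runs.*

*Proof.* By Proposition 4.1, $K(x,\cdot)$ is a probability density with values in $[2/3,4/3]$. Draw $X$ and $X''$ independently from $\mu$, and draw $X'$ from $K^{\otimes d}(X,\cdot)$. The three types of quantities are the expectations of
$$K_Y(Y,Y')-K_Y(Y,Y''),\qquad k(X_i,X_i'')\,K_Y(Y,Y''),\qquad\Big(1-\frac1{K(X_i,X_i')}\Big)K_Y(Y,Y').$$
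These variables are bounded by 2. Hoeffding's inequality and a union bound finish the proof. $\square$

### 4.4. Normalized indices

The first-order and total-order HSIC-ANOVA indices are
$$S_i^{\rm HSIC}=\frac{\mathrm{HSIC}(X_i,Y)}{\mathrm{HSIC}(X,Y)},\qquad T_i^{\rm HSIC}=1-\frac{\mathrm{HSIC}(X_{-i},Y)}{\mathrm{HSIC}(X,Y)}.$$
They have the same cost as their denominator, even when it stays away from zero.

**Corollary 4.6.** *Let $k=k^r_{\rm Sob}$, $1\le\gamma\le1/\lambda_1$ and $d\ge3$. Consider the estimation of $S_1^{\rm HSIC}$, or of $T_1^{\rm HSIC}$, uniformly over the simulators with $\mathrm{HSIC}(X,Y)\ge1/30$.*

*(a) For $\varepsilon$ small enough, the logarithm of the least number of runs giving error $\varepsilon$ is of order $\Lambda$, with constants depending only on $r$. The lower bound holds for sequential procedures on binary simulators. The upper bound holds on $\mathcal F$.*

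*(b) If $1\le m\le d-2$ and $n^2\le\binom{d-2}m$, every Monte Carlo procedure with $n$ runs has error at least $16^{-m}/33000$.*

The proof is in Appendix A.6.

## 5. Conclusion

For (Q1), a single convex program determines the worst-case cost of every quadratic index, up to a cube and a constant factor in the accuracy. Two-point sampling realizes this program, and the cube cannot be improved.

For (Q2), the damping of interactions by Sobolev kernels turns out to be what keeps the HSIC-ANOVA decomposition cheap. Any fixed damping gives a dimension-free cost. Removing it costs $\exp(\Theta(d^{1/4}))$ runs, whatever the design.

For (Q3), the dimension-free cost requires a designed sample, and Proposition 4.5 provides one for the usual kernels.

These statements concern worst cases, and the constants have not been optimized. Smooth or sparse simulators may be cheaper. We have not identified the leading constant in (4.1), and kernels with a multiple first eigenvalue, such as periodic Sobolev kernels, are not covered by Theorem 4.2.

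## Appendix A. Proofs

### A.1. Proof of Lemma 3.3

We may assume that $\hat q$ takes its values in $[0,\|T\|]$.

**Random binary simulators.** For $p\in[-1,1]^M$, let $\mathbb P_p$ be the law under which $s$ is constant on each cell, with independent values $s_c=\pm1$ of mean $p_c$. Set $\bar q(p)=\operatorname{tr}t+p^\top t^\circ p$. With $\xi=s-p$,
$$q_T(s)-\bar q(p)=2p^\top t^\circ\xi+\xi^\top t^\circ\xi .$$
Both $t$ and its diagonal part lie between $0$ and $(\|T\|/M)I$, so $\|t^\circ\|_{\rm op}\le\|T\|/M$. The two terms above are centered and uncorrelated. Their variances sum to at most
$$4\|t^\circ p\|^2+2\|t^\circ\|_{\rm F}^2\le6\|T\|^2/M .$$
Therefore, for every $p$,
$$\big(\mathbb E_p|\hat q-\bar q(p)|^2\big)^{1/2}\le R':=R+\|T\|\sqrt{6/M}.\tag{A.1}$$

Given the seed, the procedure is a decision tree in the variables $s_c$. Ignore the runs that return to a visited cell. A leaf then consists of distinct cells $c_1,\dots,c_\nu$, with $\nu\le n$, and of answers $y_1,\dots,y_\nu$. Its probability is $\prod_i(1+y_ip_{c_i})/2$.

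**Interpolation.** For $\tau\in[0,1]$, let $G$ be a centered Gaussian vector with covariance $a_\tau=a_-+\tau a\in\mathcal P$. Define
$$A_c=(2e)^{-1/2}e^{(a_\tau)_{cc}/2}\le2^{-1/2},\qquad p_c=A_c\sin G_c,\qquad\tilde p_c=A_c\cos G_c .$$
Then $\mathbb E[p_cp_{c'}]=\sinh((a_\tau)_{cc'})/(2e)$, and so
$$\mathbb E\,\bar q(p)=\operatorname{tr}t+\frac1{2e}\langle t^\circ,\sinh a_\tau\rangle.\tag{A.2}$$

Fix a leaf and let $\Phi=\prod_i(1+y_ip_{c_i})$. Gaussian integration by parts gives
$$\frac d{d\tau}\mathbb E\Phi=\mathbb E\,\partial_\tau\Phi+\frac12\sum_{c,c'}a_{cc'}\,\mathbb E\,\partial_{G_c}\partial_{G_{c'}}\Phi .$$
Since $\partial_\tau A_c=a_{cc}A_c/2$ and $\sin''=-\sin$, the first term cancels the diagonal of the sum. What remains is $\mathbb E[\Phi Z]$, where
$$Z=\sum_{i<j\le\nu}a_{c_ic_j}\zeta_i\zeta_j,\qquad\zeta_i=\frac{y_i\,\tilde p_{c_i}}{1+y_ip_{c_i}} .$$
Summing over the leaves and integrating over the seed,
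$$\frac d{d\tau}\,\mathbb E\,\mathbb E_p\hat q=\mathbb E\,\mathbb E_p[\hat qZ].\tag{A.3}$$

**Size of $Z$.** We have $|p_c|+|\tilde p_c|\le\sqrt2A_c\le1$, so $|\zeta_i|\le1$. Condition on $G$ and on the seed. The cell $c_j$ is determined by the earlier answers, and $\zeta_j$ has conditional mean zero given those answers. Thus $Z$ is the final value of a martingale, with
$$\mathbb E_pZ=0,\qquad\mathbb E_pZ^2\le\mathbb E_p\sum_{j\le\nu}\Big(\sum_{i<j}a_{c_ic_j}\zeta_i\Big)^2 .$$
In case (i), the right-hand side is at most $n^{-3}\sum_{j<n}j^2\le1$. In cases (ii) and (iii), the cells depend only on the seed, so the $\zeta_i$ are conditionally independent. The right-hand side is then at most the expectation of $\sum_{i<j}a_{c_ic_j}^2$, which is at most $\binom n2n^{-2}\le1$.

Since $\mathbb E_pZ=0$, we may replace $\hat q$ by $\hat q-\bar q(p)$ on the right of (A.3). By (A.1) and the Cauchy-Schwarz inequality, the derivative is at most $R'$ in absolute value. Using (A.1) again at $\tau=0$ and $\tau=1$, we see that $\mathbb E\,\bar q(p)$ changes by at most $3R'$ between these two values. With (A.2), this is the claim. $\square$

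### A.2. End of the proof of Theorem 3.1

Let $\beta_M$ spread the mass $b_{cc'}$ uniformly on $c\times c'$, and let $E_M$ denote averaging over cells. For $f\in\mathcal F$, the Gram matrix of the cell averages belongs to $\mathcal P$. Hence
$$|q_T(E_Mf)-q_{\beta_M}(f)|\le B_M .$$
By (3.2) and (3.3), $\limsup_M(B_M+\delta\|\beta_M\|)\le72R$. In particular, $L=1+\sup_M\|\beta_M\|$ is finite.

Fix $\theta>0$. Let $D_M$ be the union of the cells $c$ with $\sum_{c'}|b_{cc'}|>L/(\theta M)$, so that $\mu(D_M)\le\theta$. Let $\beta_M'$ be the restriction of $\beta_M$ to $D_M^c\times D_M^c$. Then $q_{\beta'_M}(f)=q_{\beta_M}(f1_{D_M^c})$, and so
$$|q_T(E_Mf)-q_{\beta_M'}(f)|\le B_M+2\|T\|\sqrt\theta .$$
Both marginals of $|\beta_M'|$ are at most $(L/\theta)\mu$.

Along a subsequence, $B_M$ converges to some $B$, and $\beta_M'$ and $|\beta'_M|$ converge weakly. The limit $\beta$ of $\beta_M'$ satisfies $B+\delta\|\beta\|\le72R$, and the marginals of $|\beta|$ are at most $(L/\theta)\mu$. For continuous $f\in\mathcal F$, passing to the limit gives
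$$|q_T(f)-q_\beta(f)|\le B+2\|T\|\sqrt\theta .$$
By the bound on the marginals, both forms are $L^2$-continuous on $\mathcal F$. Continuous maps are dense in $\mathcal F$, so the inequality holds on all of $\mathcal F$. Hence $W_T(\delta)\le72R+2\|T\|\sqrt\theta$. Let $\theta\to0$ and take the infimum over procedures. $\square$

### A.3. Proof of Theorem 3.2

Divide $[0,1]$ into intervals $I_v$, for $v\in\{-1,1\}^m$, and $I_i$, for $1\le i\le m$. Let $\varsigma$ equal $1$ on the left half of each interval and $-1$ on its right half. For a scalar function $f$, let $F(v)$ and $z_i$ be the averages of $\varsigma f$ over $I_v$ and $I_i$. Write $F(v)=\sum_u\hat F_u\prod_{i\in u}v_i$, and define
$$q_{T_m}(f)=q_0+q_1,\qquad q_0=\frac1{\sqrt m}\sum_iz_i\hat F_{\{i\}},\qquad q_1=\sum_u2^{-|u|}\hat F_u^2+\frac1{2m}\sum_iz_i^2 .$$
We have $|q_0|\le q_1$, and constants give $F=z=0$. So this is a quadratic index with a bounded kernel.

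**Two-point estimators.** Draw $z$ uniformly in $\{-1,1\}^m$. Let $s_\pm$ be the binary simulators with these values $z_i$ and with $F(v)=\pm\operatorname{sign}\langle v,z\rangle$. Set
$$\theta=\mathbb E|v_1+\dots+v_m|/m\ \ge\ (3m)^{-1/2}.$$
Then $\hat F_{\{i\}}=\pm\theta z_i$, so $q_{T_m}(s_+)-q_{T_m}(s_-)=2\sqrt m\,\theta$. The function $\mathbb E_z[s_+\otimes s_+-s_-\otimes s_-]$ is bounded by $2\theta$.

If $\beta$ has error $R$ on binary simulators, it follows that $\sqrt m\,\theta\le R+\theta\|\beta\|$. By (2.1), $\|\beta\|\le\sqrt NR$. For $N\le m$, this gives $R\ge1/(1+\sqrt3)>1/3$, which is (a).

**The term $q_1$.** The first sum in $q_1$ is $\mathbb E[F(V)F(V')]$ for uniform vectors $V,V'$ whose coordinates have correlation $1/2$. Hence $q_1=q_\beta$ for a measure with $\|\beta\|\le3/2$, and $2h$ runs estimate it with error at most $\frac32h^{-1/2}$. It remains to estimate $q_0$. A run at a uniform point of an interval, multiplied by $\varsigma$, gives a sign with mean $F(v)$ or $z_i$.

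**A fixed design.** Draw $h$ uniform vectors $V_l$, with observed signs $Y_l$. Draw $h$ uniform indices $i_j$, with observed signs $\sigma_j$. The average of $\sqrt m\,(V_l)_{i_j}Y_l\sigma_j$ over $l$ and $j$ is unbiased for $q_0$.

The conditional means of a summand, given one observation, are $Y\langle V,z\rangle/\sqrt m$ and $\sqrt m\,\hat F_{\{i\}}\sigma$. Both have second moment at most 1. The variance of the average is therefore at most $2/h+m/h^2$. Take $h=\lceil2\sqrt m/\varepsilon\rceil$.

**A sequential design.** Let $\tau=h/\sqrt m\le1/2$. Draw a uniform subset $J\subset\{1,\dots,m\}$ of size $h$, and observe a sign $\sigma_i$ with mean $z_i$ for each $i\in J$. Then repeat the following $h$ times:

- draw $V$ equal to $\sigma$ on $J$ and uniform elsewhere, together with an independent uniform sign $\epsilon$;
- observe a sign with mean $F(\epsilon V)$ and multiply it by $\epsilon$.

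Let $\bar Y$ be the average of the results. Given $(J,\sigma)$, it has variance at most $1/h$ and mean
$$\sum_{j\text{ odd}}G_j,\qquad G_j=\sum_{u\subset J,\ |u|=j}\hat F_u\prod_{i\in u}\sigma_i .$$
We have $\mathbb EG_1=\tau q_0$, and the variance formula for sampling without replacement gives $\operatorname{Var}G_1\le2h/m$. By the Cauchy-Schwarz inequality and $\mathbb P(u\subset J)\le(h/m)^{|u|}$,
$$\mathbb EG_j^2\le\binom hj(h/m)^j\le\tau^{2j}.$$
Thus $\bar Y/\tau$ estimates $q_0$ with error at most
$$\frac{\sqrt m}{h^{3/2}}+\sqrt{\frac2h}+\frac{2h^2}m .$$
For $h=\lceil(2/\varepsilon)^{2/3}m^{1/3}\rceil$, this is at most $\varepsilon/2+o(1)$. Each of the two designs uses $4h$ runs in total, which proves (b). $\square$

### A.4. Upper bound in Theorem 4.2

Set $\eta=1-\rho$ and $\kappa=k/\lambda_1$. Let $A$ be the integral operator of $\kappa$. On centered functions it has an orthonormal eigenbasis $(\phi_j)$, with $\phi_1=\phi$ and eigenvalues $1=\kappa_1>\kappa_2\ge\dots\ge0$. Let $A_u$ act as $A$ on the coordinates in $u$ and as $\Pi$ on the others. Then $T+\Pi=\sum_u\rho^{|u|}A_u$.

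The function
$$\chi=\phi^2-1-\phi\int\phi^3$$
is orthogonal to $1$ and to $\phi$. It is not zero, because $\phi$ is continuous and not constant.

#### A.4.1. Interactions of high order

**Lemma A.1.** *There is $c_1>0$, depending only on $k$, such that for all $f\in\mathcal F$ and $m>0$,*
$$\sum_{|u|>m}\rho^{|u|}\langle A_uf,f\rangle\le\min\{e^{-m\eta},\,e^{-c_1m^2/d}\}.$$

*Proof.* The first bound holds because $0\preceq\sum_uA_u\preceq I$.

For the second, let $h=\chi/\|\chi\|^2$, so that $\int h=\int h\phi=0$ and $\int h\phi^2=1$. Choose $\tau_0\in(0,1]$ such that, for $0\le\tau\le\tau_0$, the probability density $w=1+2\tau h$ is at least $1/2$ and $e^\tau\kappa_2\le(1+\kappa_2)/2$.

Write a scalar function on $[0,1]$ as $\psi=\psi_0+\psi_1\phi+\psi_\perp$, with $\psi_\perp$ orthogonal to $1$ and $\phi$. Then
$$\langle(\Pi+e^\tau A)\psi,\psi\rangle\le\|\psi\|^2+2\tau\psi_1^2-\tfrac{1-\kappa_2}2\|\psi_\perp\|^2,$$
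$$\int w\psi^2\ge\|\psi\|^2+2\tau\psi_1^2-4\tau\|h\|_\infty\|\psi\|\,\|\psi_\perp\| .$$
The first quantity exceeds the second by at most $8\|h\|_\infty^2\tau^2\|\psi\|^2/(1-\kappa_2)$. Hence, as operators,
$$0\preceq\Pi+e^\tau A\preceq(1+C\tau^2)\,w,$$
where we may take $C\ge1/(2\tau_0)$. Such inequalities are preserved by tensor powers. Since $\|f(x)\|\le1$ and $\int w=1$,
$$\sum_ue^{\tau|u|}\langle A_uf,f\rangle\le e^{Cd\tau^2}.$$
For $m\le d$, take $\tau=m/(2Cd)$ to obtain the bound with $c_1=1/(4C)$. For $m>d$, the sum is empty. $\square$

#### A.4.2. A polynomial

Let $\|P\|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$. The next construction adapts the known small-error approximations of the AND function [5, 21].

**Lemma A.2.** *Let $0<c_2\le1$, let $J$ be an integer with $1\le J\le m$, and set $\xi=e^{-c_2/m}$ and $D=\lceil8\sqrt{mJ/c_2}\rceil$. There is a polynomial $P$ of degree at most $D$ such that $P(1)=1$, $\|P\|_1\le(3e)^D$, and $|P(\xi^\nu)|\le2e^{-J}$ for all integers $\nu\ge1$.*

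*Proof.* Let $\mathsf C_n$ be the Chebyshev polynomials, which satisfy $\|\mathsf C_n\|_1\le3^n$.

For $1\le i\le J$, let $D_i=\lceil2\sqrt{m/(c_2i)}\rceil$. Then
$$1-\cos\frac{\pi}{2D_i}\le\frac{c_2i}{2m}\le1-\xi^i .$$
So for some $\theta_i\in(0,1]$, the polynomial $P_i(y)=\mathsf C_{D_i}(1-\theta_i+\theta_iy)$ vanishes at $\xi^i$. It also satisfies $P_i(1)=1$, $|P_i|\le1$ on $[0,1]$ and $\|P_i\|_1\le3^{D_i}$.

Let $D_0=\lceil\sqrt{mJ/c_2}\rceil$ and $P_0(y)=\mathsf C_{D_0}(y\xi^{-J})/\mathsf C_{D_0}(\xi^{-J})$. Since $\cosh\sqrt{c_2J/m}\le\xi^{-J}\le e$, we have $|P_0|\le2e^{-J}$ on $[0,\xi^J]$ and $\|P_0\|_1\le(3e)^{D_0}$.

The product $P=P_0P_1\cdots P_J$ has degree at most $5\sqrt{mJ/c_2}+J+1\le D$, and it has the required properties. $\square$

#### A.4.3. The design

Set
$$c_2=1/\|\kappa\|_\infty,\qquad J=\lceil\ell\rceil+3,\qquad m=\max\big\{J,\ \min\{J/\eta,\ \sqrt{dJ/c_1}\}\big\}.$$
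The sum in Lemma A.1 is then at most $e^{-J}$. Write $P(y)=\sum_{j\le D}P^{(j)}y^j$ for the polynomial of Lemma A.2, and let
$$Q(x)=\sum_{i=D}^{10D}\binom{10D}ix^i(1-x)^{10D-i}=\sum_{i=D}^{10D}Q^{(i)}x^i .$$
Then $0\le Q\le1$ on $[0,1]$ and $\|Q\|_1\le3^{10D}$. By Hoeffding's inequality, $Q\ge1-e^{-D}$ on $[1/e,1]$.

For $j\le D\le i$, put $v=\rho e^{-i/m}$ and $w=v\xi^j$, and define
$$M_{ij}=wI+(v-w)A+(1-w)\Pi .$$
We have
$$0\le v-w\le c_2\,\frac im\,e^{-i/m}\le c_2(1-e^{-i/m})\le c_2(1-w).$$
So $M_{ij}$ is a symmetric Markov operator. It freezes a coordinate with probability $w$, and otherwise redraws it from the density $1+\frac{v-w}{1-w}\kappa(x,\cdot)$.

Let $\pi_{ij}$ be the law of $(X,X')$, where $X\sim\mu$ and $X'$ is obtained by applying this rule independently to each coordinate. Define
$$\beta=\sum_{i,j}Q^{(i)}P^{(j)}\pi_{ij}-\mu\otimes\mu,\qquad\text{so that}\quad\|\beta\|\le e^{14D}.$$

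Consider a basis function $\prod_{l\in u}\phi_{j_l}(x_l)$. Let $\nu$ be a sum of independent Bernoulli variables with parameters $1-\kappa_{j_l}$, $l\in u$. The eigenvalue of $M_{ij}^{\otimes d}$ on this function is $v^{|u|}\,\mathbb E\,\xi^{j\nu}$. Therefore $\sum Q^{(i)}P^{(j)}M_{ij}^{\otimes d}$ has eigenvalue
$$\rho^{|u|}\,Q(e^{-|u|/m})\,\mathbb E\,P(\xi^\nu),$$
while $T+\Pi$ has eigenvalue $\rho^{|u|}\mathbb P(\nu=0)$.

For $|u|\le m$, these differ by at most $2e^{-J}+e^{-D}\le3e^{-J}$. For $|u|>m$, they differ by at most $2e^{-J}+\rho^{|u|}\mathbb P(\nu=0)$. By Lemma A.1,
$$\operatorname{bias}(\beta)\le4e^{-J}\le\varepsilon/2 .$$
Thus $N=\lceil4e^{28D}\varepsilon^{-2}\rceil$ pairs give error at most $\varepsilon$. Since $D\le C\Lambda$, the upper bound follows. $\square$

### A.5. Lower bound in Theorem 4.2

We keep the notation $\eta$, $\kappa_2$ and $\chi$ of Appendix A.4. Suppose that $R_n^{\rm seq}(T)\le\varepsilon$. Theorem 3.1 provides a measure with bias at most $73\varepsilon$ and total variation at most $73\varepsilon n^{3/2}$. Testing it on $f=\phi(x_1)/\|\phi\|_\infty$ gives $\rho\|\phi\|_\infty^{-2}\le146\,\varepsilon n^{3/2}$. Hence, for small $\varepsilon$,
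$$\log n\ge\ell/3.\tag{A.4}$$
Adding $\mu\otimes\mu$ to this measure gives $\beta$ with
$$\sup_{f\in\mathcal F}|q_{T+\Pi}(f)-q_\beta(f)|\le73\varepsilon,\qquad\|\beta\|\le74\,n^{3/2}.\tag{A.5}$$
By Remark 3.4, (A.4) and (A.5) also follow from $R_n^{\rm seq}(T+\Pi)\le\varepsilon$. The rest of the proof uses nothing else, so the lower bound holds for both operators.

**A family of test functions.** For $\alpha\in\mathbb C$ and $m>0$, let $\psi_\alpha=\phi+\alpha\chi$ and
$$a_\alpha(x,x')=\exp\Big(-\frac m{2d}\sum_{i=1}^d\big(\psi_\alpha(x_i)-\psi_\alpha(x_i')\big)^2\Big).$$
For real $\alpha$, this is a Gaussian kernel with unit diagonal. It therefore equals $\langle f_\alpha(x),f_\alpha(x')\rangle$ for some $f_\alpha\in\mathcal F$.

Since $\chi$ is a polynomial in $\phi$, there is $L>0$ with $|\chi(x)-\chi(x')|\le L|\phi(x)-\phi(x')|$. For complex $|\alpha|\le\alpha_0:=1/(2L)$, each square in the exponent thus has non-negative real part, and $|a_\alpha|\le1$. So $F(\alpha)=\int a_\alpha\,d\beta$ is an entire function with
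$$|F(\alpha)|\le74\,n^{3/2}\qquad\text{for }|\alpha|\le\alpha_0.\tag{A.6}$$

For real $|\alpha|\le\alpha_0$, we have $q_{T+\Pi}(f_\alpha)=I(\alpha)^d$, where
$$I(\alpha)=\iint K(x,x')\,e^{-m(\psi_\alpha(x)-\psi_\alpha(x'))^2/(2d)}\,dx\,dx'\ \ge\ 0 .$$
The inequality holds because both factors are positive definite kernels. Since $K(x,\cdot)$ has integral 1,
$$\frac12\iint K(x,x')\big(\psi_\alpha(x)-\psi_\alpha(x')\big)^2dx\,dx'=\eta+\alpha^2\omega,$$
with
$$\omega=\|\chi\|^2-\rho\langle A\chi,\chi\rangle\ \ge\ \omega_0:=(1-\kappa_2)\|\chi\|^2>0 .$$
Expanding the exponential gives, with $C_1$ depending only on $k$,
$$\Big|I(\alpha)-1+\frac md(\eta+\alpha^2\omega)\Big|\le C_1\frac{m^2}{d^2}.\tag{A.7}$$

**Choice of $m$.** Take $m=c_0\min\{\ell/\eta,\sqrt{d\ell}\}$, where $c_0>0$ satisfies $c_0+C_1c_0^2\le1/4$. In view of (A.4), it suffices to prove $\log n\ge c\sqrt{m\ell}$. For the same reason, we may assume that $m\ge\ell$ and that
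$$x:=\frac1{\alpha_0}\sqrt{\frac{2\ell}{m\omega_0}}\le\frac1{16}.$$
The inequality $m\ge\ell$ implies $m/d\le c_0^2$. By (A.7),
$$I(0)^d\ge\exp\big(-2m\eta-2C_1m^2/d\big)\ge\sqrt\varepsilon .$$
For real $\alpha$ with $x\alpha_0\le|\alpha|\le\alpha_0$, it also gives
$$I(\alpha)^d\le\exp\big(-m\omega_0\alpha^2+\ell/4\big)\le\varepsilon .$$
By (A.5), for small $\varepsilon$, we have $|F(0)|\ge\sqrt\varepsilon/2$, while $|F|\le74\varepsilon$ on these two segments.

**The maximum principle.** We finish with a two-constants argument of the kind used in [4]. On the unit disc slit along $[-1,-x]\cup[x,1]$, the function
$$U(z)=\operatorname{Re}z^2+2\operatorname{Re}\sqrt{x^2-z^2}$$
is harmonic, and it is continuous up to the boundary. It is non-negative on the slits. Since $\operatorname{Re}\sqrt{x^2-z^2}\ge|\operatorname{Im}z|$, it is at least 1 on the unit circle. With (A.6), the inequality
$$\log\frac{|F(\alpha_0z)|}{74\varepsilon}\le U(z)\Big(\frac32\log n+\ell\Big)$$
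holds on the boundary. By subharmonicity, it also holds at $z=0$, where $U(0)=2x$. Thus
$$\frac\ell2-\log148\le3x\log n+\frac\ell8 .$$
For $\ell\ge40$, this gives $\log n\ge\ell/(12x)=c\sqrt{m\ell}$. $\square$

### A.6. Proof of Corollary 4.6

**Upper bound.** The quantity $\mathrm{HSIC}(X_u,Y)$ is the index of Theorem 4.2 in dimension $|u|$, applied to $\mathbb E[f\mid X_u]$. The design of Appendix A.4 estimates it if the other coordinates are drawn independently in each run. Estimate the numerator and the denominator with error $\varepsilon/60$, and replace the estimated denominator by its maximum with $1/30$. Since the true ratio lies in $[0,1]$, the estimated ratio has error at most $\varepsilon$.

**Lower bounds.** Let $o=1_{[0,1/4]}-1_{[3/4,1]}$ and $h=1_{(1/4,3/4)}$. Let $\sigma$ be as in Proposition 4.4, with $\sigma(1/2)=1$. To any binary simulator $s'$ in $d-2$ variables, associate the binary simulator
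$$s(x)=o(x_1)+h(x_1)\,\sigma(x_2)\,s'(x_3,\dots,x_d).$$
Set $Z=\langle K^{\otimes(d-2)},s'\otimes s'\rangle\in[0,1]$, and
$$a=\gamma\langle k,o\otimes o\rangle,\qquad b=\gamma\langle k,\sigma\otimes\sigma\rangle,\qquad b'=\langle K,h\otimes h\rangle .$$
Since $k-B_1\otimes B_1$ is positive definite, $a\ge9/256>1/30$ and $b\ge1/16$. Also $b'\ge1/4$. As $o$ and $\sigma$ are centered,
$$\mathrm{HSIC}(X,Y)=a+bb'Z\in[1/30,1],\qquad S_1^{\rm HSIC}=\frac a{a+bb'Z},\qquad1-T_1^{\rm HSIC}=\frac{bZ}{4(a+bb'Z)} .$$
On the range of $Z$, both indices are monotone functions of $Z$ with slope at least $1/1920$ in absolute value.

One run of $s$ requires at most one run of $s'$, and a Monte Carlo sample of $s'$ yields a Monte Carlo sample of $s$. A procedure with error $\varepsilon$ for either index therefore gives a procedure of the same type with error $1920\,\varepsilon$ for $Z$. Part (a) follows from Appendix A.5, applied to $T+\Pi$ in dimension $d-2$. Part (b) follows from Proposition 4.4. $\square$
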